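# Bisimulation and the Width of Distinguishing Formulas on Continuous-time Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many temporal operators per path formula are needed, in the worst case, to distinguish all non-bisimilar states of a finite continuous-time Markov decision process (CTMDP) under the pointwise semantics. Suppose that every state has at most $n$ successors or fewer than $n$ transitions, where $n\ge3$. For disjunctions of timed next operators, the logic proposed by Song, Zhang and Godskesen, the answer is exactly $\lfloor n/2\rfloor+1$. At least $n/2-1$ operators remain necessary as long as no temporal operator occurs inside an until. For the full logic $\mathrm{CSL}^*$ the answer drops to $\Theta(\log n)$. In particular, no finite set of $\mathrm{CSL}^*$ modalities is complete for bisimilarity. We also show that disjunctions of next operators with integer time bounds are complete on the uniform CTMDPs of rate $\lambda$ if and only if $\lambda\le\ln2$.

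## 1 Introduction

Bisimulation is a standard tool for reducing stochastic models before model checking. A logic is *complete* for bisimilarity if it distinguishes any two non-bisimilar states, so that no coarser reduction preserves the logic. The continuous stochastic logic CSL is complete on continuous-time Markov chains (CTMCs) [2], but not on CTMDPs [8]. Song, Zhang and Godskesen [13] restore completeness by passing to $\mathrm{CSL}^*$, whose path formulas are those of metric temporal logic. They also state that the fragment $\mathrm{CSL}^\vee$, whose path formulas are disjunctions of timed next operators, is already complete.

A path formula of CSL contains one temporal operator, whereas those of $\mathrm{CSL}^\vee$ and $\mathrm{CSL}^*$ may contain any number. We call this number the *width*, and ask how far it can be lowered without losing completeness. The answer depends on the *degree* $n$ of the model, which measures its branching.

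A count of parameters suggests the answer $n/2$. To separate two states one has to put suitable weights on $n$ successors, and $k$ operators carry only $2k$ time bounds. We show that this count is correct for $\mathrm{CSL}^\vee$, but that $\mathrm{CSL}^*$ does exponentially better. For finite CTMDPs of degree at most $n$, with $n\ge3$, and for the pointwise semantics of [13], our contributions are as follows.

1. The least width at which $\mathrm{CSL}^\vee$ is complete is exactly $\lfloor n/2\rfloor+1$.
2. Negation, nested next operators and untils between state formulas do not lower it below $n/2-1$.
3. The least width at which $\mathrm{CSL}^*$ is complete is $\Theta(\log n)$. This is our main result. The upper bound is independent of the number of states and of the rates.

We also determine when the time bounds of $\mathrm{CSL}^\vee$ can be restricted to integers on uniform models.

**Related work.** The closest work is [13]. From it we take two ideas: time intervals can serve as weights on successors, and a suitable interval singles out one exit rate. It gives no lower bound on the width. Its completeness argument builds formulas with at most two disjuncts, which by our Theorem 1 suffice only up to degree 3. Theorem 1 also gives a proof that $\mathrm{CSL}^\vee$ is complete in every degree. The claims of [13] about CSL are discussed in Section 5.

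In discrete time, $\mathrm{PCTL}^*$ is incomplete at every width [14]. Complete logics for nondeterministic probabilistic systems use modalities that constrain several probabilities at once [5,10], and polyadic modalities are familiar from coalgebraic logic [12]. Our introductory Example 1 is in that spirit. Rabinovich and Maoz [11] show that no finite set of modalities has the expressive power of $\mathrm{CTL}^*$. Nevertheless, CTL and $\mathrm{CTL}^*$ distinguish the same states of finite structures [4]. Our lower bounds concern this distinguishing power itself.

The logarithmic upper bound uses two classical devices. One is the encoding of computations by comparing positions a fixed distance apart, as in [1]. The other is rejection sampling [9].

**Organization of the paper.** Section 2 fixes the notation. Section 3 treats $\mathrm{CSL}^\vee$ and its variants, and Section 4 treats $\mathrm{CSL}^*$. Section 5 draws consequences for CSL and weak bisimulation, and Section 6 concludes. The proofs for Sections 3 and 4 are in the appendix.

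## 2 Preliminaries

For a distribution $\mu$ on a finite set $S$ and a function $w:S\to\mathbb R$, let $\mu\cdot w=\sum_s\mu(s)w(s)$. We write $\mathcal D_s$ for the Dirac distribution at $s$ and $\mathbf 1$ for the all-ones vector. We put $E_\lambda(J)=\int_J\lambda e^{-\lambda t}\,dt$.

### 2.1 CTMDPs and Strong Bisimulation

A CTMDP consists of a finite set $S$ of states, a labelling $L:S\to2^{AP}$, and for each state $s$ a finite non-empty set $\mathit{Steps}(s)$ of transitions $s\xrightarrow{\lambda}\mu$. Here $\lambda>0$ is the rate and $\mu$ is a distribution on $S$. The set $\mathit{Suc}(s)$ is the union of the supports of these distributions. A CTMDP is *uniform* if all its rates are equal. Its *degree* is

$$\max_{s\in S}\ \min\{|\mathit{Suc}(s)|,\ |\mathit{Steps}(s)|+1\}.$$

**Definition 1 (Strong bisimulation [13]).** An equivalence $\mathcal R$ on $S$ is a strong bisimulation if the following hold whenever $s\,\mathcal R\,r$. First, $L(s)=L(r)$. Second, for every $s\xrightarrow{\lambda}\mu$, some convex combination of the distributions $\nu$ with $r\xrightarrow{\lambda}\nu$ agrees with $\mu$ on all $\mathcal R$-classes. We write $s\sim r$ if a strong bisimulation relates $s$ and $r$.

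### 2.2 Paths and Schedulers

A path is a sequence $\omega=s_0,t_0,s_1,t_1,\dots$ of states and sojourn times. Its suffix from position $i$ is $\omega|_i$. Whenever a state is entered, a scheduler chooses one of its transitions $(\lambda,\mu)$. The choice may be random and may depend measurably on the history. The sojourn time is then drawn from $E_\lambda$ and, independently, the next state from $\mu$. A scheduler $\pi$ and an initial state $s$ thus determine a measure $\Pr_{\pi,s}$ on paths.

We fix any class of schedulers that contains the *stationary* ones, which always choose the same transition in a given state. Our results hold for every such class. Examples are the class of all schedulers and the total time positional schedulers of [13].

### 2.3 Logics and Their Width

The state and path formulas of $\mathrm{CSL}^*$ are

$$\varphi::=\top\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathcal P_{\bowtie p}(\psi),\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X^I\psi\mid\psi\,\mathsf U^I\psi.$$

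Here $a\in AP$, $p\in[0,1]$, ${\bowtie}\in\{<,\le,\ge,>\}$, and $I\subseteq[0,\infty)$ is a non-empty closed interval. We omit $I=[0,\infty)$. The semantics is pointwise:

- $s\models\mathcal P_{\bowtie p}(\psi)$ iff $\Pr_{\pi,s}(\psi)\bowtie p$ for all schedulers $\pi$ in the class;
- $\omega\models\varphi$ iff $s_0\models\varphi$;
- $\omega\models\mathsf X^I\psi$ iff $t_0\in I$ and $\omega|_1\models\psi$;
- $\omega\models\psi_1\mathsf U^I\psi_2$ iff there is $i\ge0$ with $t_0+\dots+t_{i-1}\in I$, $\omega|_i\models\psi_2$, and $\omega|_j\models\psi_1$ for all $j<i$.

Three fragments are obtained by restricting the path formulas:

$$\begin{aligned}
\mathrm{CSL}:&\quad\psi::=\mathsf X^I\varphi\mid\varphi\,\mathsf U^I\varphi,\\
\mathrm{CSL}^\vee:&\quad\psi::=\mathsf X^I\varphi\mid\psi\vee\psi,\\
\mathrm{CSL}^{\mathrm{sh}}:&\quad\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X^I\psi\mid\varphi\,\mathsf U^I\varphi.
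\end{aligned}$$

The last one, the *shallow* fragment, contains the other two.

We write $s\sim_{\mathcal L}r$ if $s$ and $r$ satisfy the same state formulas of a logic $\mathcal L$. The logic is *complete* on a CTMDP if ${\sim_{\mathcal L}}\subseteq{\sim}$ there. The converse inclusion is not used in this paper.

**Definition 2 (Width).** The width of a path formula is the number of occurrences of $\mathsf X$ and $\mathsf U$ outside its state subformulas. The logic $\mathcal L_k$ consists of the formulas of $\mathcal L$ in which the argument of every $\mathcal P$ has width at most $k$. We write $W_{\mathcal L}(n)$ for the least $k\ge1$ such that $\mathcal L_k$ is complete on all CTMDPs of degree at most $n$.

Thus $\mathcal L_k$ restricts neither the nesting of $\mathcal P$ nor the time bounds.

## 3 Bisimilarity and $\mathrm{CSL}^\vee$ of Bounded Width

In this section we first reduce completeness to the question of which weights a logic can put on successor states. We then answer this question for $\mathrm{CSL}^\vee$, for shallow formulas and for integer time bounds.

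### 3.1 Weights and Value Vectors

All our upper bounds start from the following lemma.

**Lemma 1.** *Let $\mathcal L$ be a fragment of $\mathrm{CSL}^*$ that contains $\top$ and the atomic propositions, and is closed under Boolean connectives and under $\varphi\mapsto\mathcal P_{\le0}(\mathsf X\varphi)$. Suppose $\mathcal L$ is not complete on a CTMDP of degree at most $n$. Then there are states $s\sim_{\mathcal L}r$, a transition $s\xrightarrow{\lambda}\mu$ and a function $w:S\to[0,1]$ such that:*

1. *$w$ takes at most $n$ values, and each of its level sets is defined by a formula of $\mathcal L$;*
2. *$\mu\cdot w>\nu\cdot w$ for every transition $r\xrightarrow{\lambda}\nu$ of the same rate.*

All our lower bounds use models of one shape. An *$n$-fan* has states $s,r,u_1,\dots,u_n,z$, with distinct labels except that $L(s)=L(r)$. The transitions of $s$ and $r$ lead to distributions on $\{u_1,\dots,u_n\}$. Each $u_i$, and also $z$, has a single transition, which leads to $\mathcal D_z$. An $n$-fan has degree at most $n$. Its rates are 1 unless stated otherwise, and $\mu_0$ denotes the uniform distribution on the $u_i$.

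*Example 1.* Let $n=5$. For $i<j$, obtain $\nu_{ij}$ from $\mu_0$ by moving the mass of $u_j$ to $u_i$. Give $r$ these ten transitions, and give $s$ the same ten together with $\mu_0$. The expected index of the successor is 3 under $\mu_0$ and less than 3 under every $\nu_{ij}$. Hence $s\not\sim r$.

A path formula of CSL has at most two arguments, and some pair $u_i,u_j$ agrees on both. The formula then has the same probability under $\mu_0$ as under $\nu_{ij}$. By induction on formulas, $s\sim_{\mathrm{CSL}}r$. ∎

To generalize this, take a path formula $\psi$ of $\mathcal L$ and interpret its maximal state subformulas by arbitrary sets of states of the fan. Its *value vector* $f\in[0,1]^n$ is defined as follows: $f_i$ is the probability of $\psi$ along the state sequence $s,u_i,z,z,\dots$, when all sojourn times are independent with law $E_\lambda$. Let $V_n^\lambda(\mathcal L)$ be the set of all these vectors. We omit the superscript when $\lambda=1$.

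**Definition 3 (Sparse sets).** Let $\Sigma$ be the unit sphere of $\mathbf 1^\perp\subseteq\mathbb R^n$. The *direction* of a non-constant $f\in\mathbb R^n$ is its projection to $\mathbf 1^\perp$, scaled to length 1. A set $V\subseteq\mathbb R^n$ is *sparse* if the directions of the non-constant vectors of $V\cup(-V)$ are not dense in $\Sigma$.

For $n\ge3$, a finite union of proper subspaces that contain $\mathbf 1$ is sparse.

**Lemma 2.** *Let $n\ge3$ and let $V\subseteq\mathbb R^n$ be sparse. There are rational distributions $\nu_1,\dots,\nu_{2n-4}$ whose convex hull does not contain $\mu_0$, such that*

$$\min_j\nu_j\cdot f\ \le\ \mu_0\cdot f\ \le\ \max_j\nu_j\cdot f\qquad\text{for all }f\in V.\tag{1}$$

*If $V_n^\lambda(\mathcal L)$ is sparse, then some uniform $n$-fan of rate $\lambda$ has $s\sim_{\mathcal L}r$ and $s\not\sim r$.*

### 3.2 Disjunctions of Next Operators

Spending one disjunct on each weight gives a width of about $n$. The next example shows how to use both ends of every interval.

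*Example 2.* Suppose that $u_1$ has the largest of three weights. For $a\le c<d\le b$, consider

$$\mathsf X^{[a,d]}(u_1\vee u_2)\ \vee\ \mathsf X^{[c,b]}(u_1\vee u_3).$$

It accepts $u_1$ during $[a,b]$, $u_2$ during $[a,d]$ and $u_3$ during $[c,b]$. So $c$ and $d$ adjust two weights independently. The interval $[a,b]$ remains free, and can be chosen to favour a given rate. ∎

This construction extends to any number of disjuncts, and it is optimal.

**Theorem 1.** *For every $n\ge3$, $\;W_{\mathrm{CSL}^\vee}(n)=\lfloor n/2\rfloor+1$.*

### 3.3 Shallow Formulas

Shallow formulas can inspect many sojourn times and combine the results freely. This saves at most two operators.

**Theorem 2.** *For every $n\ge3$, $\;n/2-1\le W_{\mathrm{CSL}^{\mathrm{sh}}}(n)\le\lfloor n/2\rfloor+1$. The lower bound holds already on uniform CTMDPs.*

### 3.4 Integer Time Bounds

One may instead leave the width unbounded and restrict the constants. Let $\mathrm{CSL}^\vee_{\mathbb N}$ be the fragment of $\mathrm{CSL}^\vee$ in which all finite endpoints are integers.

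**Theorem 3.** *$\mathrm{CSL}^\vee_{\mathbb N}$ is complete on all uniform CTMDPs of rate $\lambda$ if and only if $\lambda\le\ln2$.*

## 4 Bisimilarity and $\mathrm{CSL}^*$ of Bounded Width

We now allow temporal operators inside an until. We first give a logarithmic lower bound, and then show that it is attained up to a constant factor.

### 4.1 The Lower Bound

In a fan, the successor $u_i$ is visible at one position only. Each temporal operator carries a bounded amount of timing information past that position. An argument in the style of the rank bound of communication complexity gives the following.

**Lemma 3.** *If $n\ge8^k+2$, then $V_n(\mathrm{CSL}^*_k)$ is sparse.*

### 4.2 The Upper Bound

The key step is to realize $n$ arbitrary weights, to any precision, with $O(\log n)$ operators.

**Lemma 4.** *Fix a CTMDP and $\varepsilon>0$, and let $w:S\to[0,1]$ take at most $n$ values, with level sets defined by state formulas. There is a path formula $\xi$ of width at most $290\lceil\log_2(n+1)\rceil$, built from these state formulas and $\top$, such that*

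$$|\Pr\nolimits_{\pi,u}(\xi)-w(u)|\le\varepsilon$$

*for every state $u$ and every measurable scheduler $\pi$.*

The formula $\xi$ reads short sojourn times as bits. It waits until these bits happen to spell out a binary counter running from 0 to a number $T$. This occurs almost surely, and a formula of constant width recognizes it. The number $T$ enters only through the time bounds, but the last value of the counter displays its binary digits on the path. These digits form a table of our choice. One further sojourn time selects an entry of the table, and the entry is compared with the rank of $w(u)$.

The scheduler can greatly change how long the wait lasts. It has almost no influence on the selected entry, because every exponential density is nearly constant on a very short interval.

**Theorem 4.** *For every $n\ge3$,*

$$\tfrac13\log_2(n-1)\ \le\ W_{\mathrm{CSL}^*}(n)\ \le\ 290\lceil\log_2(n+1)\rceil+2.$$

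*The lower bound holds already on uniform CTMDPs.*

*Remark 1.* If repeated temporal subformulas are counted only once, the same proofs give the bounds $\frac13\log_2(n-1)$ and $3\lceil\log_2(n+1)\rceil+15$.

*Remark 2.* The fans in our lower bounds have fewer than $4n$ transitions per state. So on CTMDPs with at most $c$ transitions per state and any number of successors, the required width is $\Theta(c)$ for $\mathrm{CSL}^\vee$ and $\mathrm{CSL}^{\mathrm{sh}}$, and $\Theta(\log c)$ for $\mathrm{CSL}^*$.

## 5 Relation to CSL and Weak Bisimulation

A *modality* is a path formula of $\mathrm{CSL}^*$ with placeholders for its state formulas and its intervals. A set of modalities generates the logic whose path formulas are their instances. For example, CSL is generated by two modalities.

In [13], weak bisimilarity is defined as strong bisimilarity after uniformization, so the two coincide on uniform CTMDPs. That paper also singles out the *non 2-step recurrent* CTMDPs. A 2-step recurrent state $s$ must have more than two successors. It must also have a transition such that every state $u\not\sim_{\mathrm{CSL}}s$ in its support moves only to states CSL-equivalent to $s$ or $u$. A fan has no such state, since every $u_i$ moves to $z$.

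**Corollary 1.** *For every finite set of modalities, there is a uniform, non 2-step recurrent CTMDP with two states that are equivalent in the generated logic but neither strongly nor weakly bisimilar.*

Indeed, the generated logic lies in some $\mathrm{CSL}^*_k$, so Lemmas 2 and 3 apply.

Theorems 2 and 3 of [13] assert that CSL and its next-free fragment are complete, for strong and weak bisimilarity respectively, on non 2-step recurrent models. Example 1 shows that these assertions do not hold as stated. By Corollary 1, adding finitely many modalities cannot repair them.

## 6 Conclusion and Future Work

Width 1 is enough on CTMCs, and no width is enough on discrete-time decision processes. CTMDPs lie between the two. In degree $n$, they require width $\lfloor n/2\rfloor+1$ in $\mathrm{CSL}^\vee$ and $\Theta(\log n)$ in $\mathrm{CSL}^*$.

We have not determined the leading constant in Theorem 4. The time bounds in Lemma 4 have very many digits, and we leave open whether distinguishing formulas of logarithmic width can be computed in polynomial time. Finally, Lemma 4 uses that the pointwise semantics observes every jump, including self-loops. The continuous semantics needs a separate analysis.

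## A Proofs of Section 3

### A.1 Proof of Lemma 1

Let $\mathcal R={\sim_{\mathcal L}}$. Since $S$ is finite and $\mathcal L$ is closed under Boolean connectives, every union $C$ of $\mathcal R$-classes is defined by a formula $\varphi_C$. The relation $\mathcal R$ respects labels but is not a strong bisimulation. So there are $s\,\mathcal R\,r$ and a transition $s\xrightarrow{\lambda}\mu$ that $r$ cannot match.

Let $\nu_1,\dots,\nu_c$ be the distributions of $r$ at rate $\lambda$. If $c=0$, take $w=0$. Assume $c\ge1$, and let $C_1,\dots,C_l$ be the classes that meet $\mathit{Suc}(r)$. For any other class $C$, the state $r$ satisfies $\mathcal P_{\le0}(\mathsf X\varphi_C)$, and hence so does $s$. We may therefore view $\mu$ and the $\nu_j$ as probability vectors in $\mathbb R^l$, with $\mu$ outside the convex hull of the $\nu_j$.

Consider the linear program

$$\text{maximize }\gamma\quad\text{subject to}\quad w\in[0,1]^l,\quad(\mu-\nu_j)\cdot w\ge\gamma\ \ (1\le j\le c).$$

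Its optimum is positive, because a strictly separating vector can be shifted and scaled into $[0,1]^l$. The optimum is finite and the feasible set contains no line, so the optimum is attained at a vertex.

At a vertex at least $l+1$ constraints are tight. Hence at least $l+1-c$ coordinates of $w$ lie in $\{0,1\}$, and $w$ takes at most $\min\{l,c+1\}\le n$ values. Extend $w$ to the remaining classes by one of these values. ∎

### A.2 Proof of Lemma 2

Choose a non-zero rational $w\in\mathbf 1^\perp$ whose direction is not in the closure of the directions of $V\cup(-V)$. Let $b_1,\dots,b_{n-2}$ be a rational basis of $\mathbf 1^\perp\cap w^\perp$. There is a rational $\gamma>0$ with

$$\max_l|b_l\cdot f|\ge\gamma\,|w\cdot f|\qquad\text{for all }f\in V.$$

Otherwise there would be directions $d_1,d_2,\dots$ of vectors of $V$ with $b_l\cdot d_j\to0$ for every $l$. A subsequence would converge to $\pm w/\|w\|$, contrary to the choice of $w$.

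Let the $\nu_j$ be the $2n-4$ vectors $\mu_0+\theta(\pm b_l-\gamma w)$. They are distributions if the rational $\theta>0$ is small enough. Each satisfies $\nu_j\cdot w<\mu_0\cdot w$, so $\mu_0$ is outside their convex hull. For $f\in V$, the largest and smallest values of $(\nu_j-\mu_0)\cdot f$ are

$$\theta\big(\max_l|b_l\cdot f|-\gamma\,w\cdot f\big)\ge0\qquad\text{and}\qquad\theta\big(-\max_l|b_l\cdot f|-\gamma\,w\cdot f\big)\le0.$$

This proves (1).

Now let $V=V_n^\lambda(\mathcal L)$. Form the fan of rate $\lambda$ in which $r$ has the transitions $\nu_j$, and $s$ has these and $\mu_0$. The $u_i$ have distinct labels, so $s\not\sim r$.

We show by induction that $s$ and $r$ agree on all formulas of $\mathcal L$. Only the case $\mathcal P_{\bowtie p}(\psi)$ needs an argument. By induction, $s$ and $r$ agree on the state subformulas of $\psi$. So there is one $f\in V$ such that, from either state, a transition $\nu$ gives $\psi$ the probability $\nu\cdot f$. Every scheduler yields a convex combination of these values, and stationary schedulers attain the extremes. By (1), the extremes are the same for $s$ and $r$. ∎

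### A.3 Proof of Theorem 1

We use the following form of an observation from [13]. Given $\lambda$, put $a=(\ln2)/\lambda$. Since $E_{\lambda'}([a,2a])=y-y^2$ with $y=e^{-\lambda'a}$, we have

$$E_\lambda([a,2a])=\tfrac14,\qquad E_{\lambda'}([a,2a])<\tfrac14\quad\text{for }\lambda'\ne\lambda.\tag{2}$$

*Upper bound.* Let $k=\lfloor n/2\rfloor+1$, so that $n\le2k-1$. Suppose $\mathrm{CSL}^\vee_k$ is not complete on a CTMDP of degree at most $n$, and take $s,r,\lambda,\mu,w$ from Lemma 1.

Let $M=\max w$. The function $M-w$ takes the value 0 and at most $2k-2$ other values. Allowing repetitions, list all its values in two sequences

$$0=x_1\le\dots\le x_k,\qquad y_1\ge\dots\ge y_k=0.$$

For $0<\varepsilon<1/8$, define $c_i,d_i\in[a,2a]$ by $E_\lambda([a,c_i])=\varepsilon x_i$ and $E_\lambda([d_i,2a])=\varepsilon y_i$. Then

$$a=c_1\le\dots\le c_k<d_1\le\dots\le d_k=2a.$$

For each level set of $M-w$, choose one occurrence of its value in the lists. Give its states the indices $\{i,k\}$ if this occurrence is $x_i$, and the indices $\{1,i\}$ if it is $y_i$. Let $\varphi_i$ define the states that have index $i$, and put

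$$\psi=\bigvee_{i=1}^k\mathsf X^{[c_i,d_i]}\varphi_i.$$

A successor of the first kind is accepted exactly for $t_0\in[c_i,2a]$. A successor of the second kind is accepted exactly for $t_0\in[a,d_i]$. Hence a transition $(\lambda,\nu)$ gives $\psi$ the probability $\frac14-\varepsilon(M-\nu\cdot w)$.

A transition of rate $\lambda'\ne\lambda$ gives at most $E_{\lambda'}([a,2a])$. By (2), for small $\varepsilon$ this is below $\frac14-\varepsilon$ for all the finitely many rates $\lambda'\ne\lambda$. So $(\lambda,\mu)$ gives a larger probability than every transition of $r$. Some formula $\mathcal P_{\le p}(\psi)$ then holds at $r$ and fails at $s$, a contradiction.

*Lower bound.* Let $2k\le n$. Let $\mathcal H$ be the finite family of subspaces of $\mathbb R^n$ spanned by at most $n-1$ vectors from $\{0,1\}^n$. The union $V$ of those members of $\mathcal H$ that contain $\mathbf 1$ is sparse. Choose $0<\tau<1$ such that every other member has distance greater than $n\tau$ from $\mathbf 1$ in the maximum norm.

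Take $\nu_1,\dots,\nu_{2n-4}$ from Lemma 2. Form the fan in which $r$ has the transitions

$$(1,\nu_j),\qquad(1-\tau,\mathcal D_{u_i}),\qquad(1+\tau,\mathcal D_{u_i})$$

for all $i$ and $j$, and $s$ has these and $(1,\mu_0)$. Then $s\not\sim r$. By the induction of A.2, it suffices to show that $(1,\mu_0)$ never gives a formula $\psi=\bigvee_{l\le k}\mathsf X^{I_l}\varphi_l$ a probability above, or below, those of all the other transitions.

Let $J_i$ be the union of the $I_l$ with $u_i\models\varphi_l$, and let $f_i=E_1(J_i)$. The intervals have at most $2k$ endpoints in $[0,\infty]$, with at most $2k-1$ open cells between them. Up to finitely many points, each $J_i$ is a union of cells. So $f$ is a linear combination of at most $2k-1\le n-1$ vectors from $\{0,1\}^n$, and lies in some $H\in\mathcal H$. Comparing densities gives

$$E_{1-\tau}(J_i)\ge(1-\tau)f_i,\qquad E_{1+\tau}(J_i)\le(1+\tau)f_i.$$

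Suppose that $\mu_0\cdot f$ is above all the other probabilities, and put $g=\max_if_i$. Then $\mu_0\cdot f>(1-\tau)g$, that is, $\sum_i(g-f_i)<n\tau g$. Suppose instead that it is below all of them, and put $g=\min_if_i$. Then likewise $\sum_i(f_i-g)<n\tau g$.

In both cases $g>0$ and $\|f/g-\mathbf 1\|_\infty<n\tau$. Hence $\mathbf 1\in H$ and $f\in V$. But then both cases contradict (1). ∎

### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, we show that $V_n(\mathrm{CSL}^{\mathrm{sh}}_k)$ is sparse when $2k<n-2$, and apply Lemma 2.

We use two published facts. The real field with exponentiation, $\mathbb R_{\exp}$, is o-minimal [15]. In an o-minimal structure, neither applying a definable map nor taking the closure increases the dimension of a definable set [6, Chapter 4].

Call a function *elementary* if its domain splits into finitely many pieces, given by linear equations and inequalities, on each of which it is a finite sum of terms $p\,e^{\ell}$ with $p$ polynomial and $\ell$ affine. Elementary functions are definable in $\mathbb R_{\exp}$, and are closed under sums and products.

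If $G(x,t)$ is elementary with values in $[0,1]$, then so is $\int_0^\infty G(x,t)e^{-t}\,dt$. To see this, split the domain of $x$ so that the breakpoints in $t$ are affine functions of $x$ in a fixed order. Between breakpoints, the integrand has an antiderivative of the same form. On the last interval the integrand tends to 0, so only terms with a negative exponent in $t$ remain, and their antiderivatives vanish at infinity.

Let $\psi$ be shallow of width at most $k$. Put $K=k+1$ and $T_l=t_0+\dots+t_{l-1}$. Every temporal operator of $\psi$ is evaluated at a position $q<k$, and all positions from $K$ on carry the state $z$. So, for each $i$, the truth of $\psi$ along $s,u_i,z,z,\dots$ is a Boolean function of the events

$$t_q\in I,\qquad T_l-T_q\in I\ \ (q\le l\le K),\qquad\exists\,l>K:\ T_l\in T_q+I.$$

Here $q<k$, and $I$ ranges over the intervals of $\psi$.

Fix the $n$ Boolean functions, the number of intervals, and which intervals are unbounded. There are finitely many such choices. It remains to vary the at most $2k$ finite endpoints.

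Given $t_0,\dots,t_{K-1}$, the points $T_l$ with $l>K$ form a Poisson process on $(T_K,\infty)$. It avoids a union of windows $T_q+I$ with probability $e^{-\ell}$, where $\ell$ is the length of the part of this union beyond $T_K$. This length is infinite if some window is unbounded. Otherwise it is piecewise affine in the endpoints and in $t_0,\dots,t_{K-1}$.

By inclusion–exclusion, the conditional probability of $\psi$ is elementary. Integrating out $t_0,\dots,t_{K-1}$ shows that the value vector is an elementary function of the endpoints.

The directions of these vectors and of their negatives therefore lie in a definable set of dimension at most $2k$. Its closure also has dimension at most $2k<n-2=\dim\Sigma$. ∎

### A.5 Proof of Theorem 3

Put $q=e^{-\lambda}$ and $p_j=E_\lambda([j,j+1])=(1-q)q^j$. The proof rests on the classical dichotomy for the subsums of such a series [7], and on the absence of long arithmetic progressions in central Cantor sets (compare [3]). We prove what is needed.

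Suppose $q\ge1/2$, and let $x\in[0,1]$. For $j=0,1,\dots$, subtract $p_j$ from the remainder whenever possible. Since $p_j\le q^{j+1}$, induction shows that the remainder after $M$ steps is at most $q^M$.

If completeness fails on a uniform CTMDP of rate $\lambda$, take $s,r,\mu,w$ from Lemma 1. Let $\varphi_j$ define the states $u$ for which $p_j$ is subtracted when $x=w(u)$. Under any transition $\nu$, the formula $\bigvee_{j<M}\mathsf X^{[j,j+1]}\varphi_j$ has probability within $q^M$ of $\nu\cdot w$. For large $M$ it separates $s$ from $r$, a contradiction.

Suppose now $q<1/2$. Every $f\in V_n^\lambda(\mathrm{CSL}^\vee_{\mathbb N})$ has coordinates $f_i=\sum_{j\in A_i}p_j$ with $A_i\subseteq\mathbb N$. If $f$ is not constant, let $j$ be the least index on which the $A_i$ disagree. Then $\max f-\min f\le q^j$. Moreover, the coordinates with $j\in A_i$ exceed the others by at least $p_j-q^{j+1}=(1-2q)q^j$.

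So, in sorted order, two consecutive coordinates differ by at least $(1-2q)(\max f-\min f)$. This is a closed condition on the direction of $f$, and it is invariant under negation. The vector $(1,2,\dots,n)$ violates it once $(n-1)(1-2q)>1$. For such $n$ the set of value vectors is sparse, and Lemma 2 applies. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 3

Fix a path formula $\psi$ with at most $k$ temporal subformulas, and an interpretation of its state subformulas. Consider the $n$ paths $s,u_i,z,z,\dots$ with a common sequence of sojourn times. The truth of a subformula at a position $l\ge2$ does not depend on $i$. We attach to each temporal subformula at most three events, none of which depends on $i$.

For $\mathsf X^I\alpha$, the events are "$t_0\in I$" and "$t_1\in I$ and $\alpha$ holds at position 2". For $\alpha\,\mathsf U^I\beta$, they are "$t_0\in I$" and, for $q\in\{0,1\}$, the event

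$$A_q:\quad\text{for some }l\ge2,\ \ t_q+\dots+t_{l-1}\in I,\ \ \beta\text{ holds at }l,\ \text{ and }\alpha\text{ holds at }2,\dots,l-1.$$

By induction on subformulas, $i$ and these events determine all truth values at positions 0 and 1. This is immediate except for $\chi=\alpha\,\mathsf U^I\beta$. Writing $\chi(q)$ for the truth value at position $q$, we have

$$\begin{aligned}
\chi(1)&=\big(0\in I\wedge\beta(1)\big)\vee\big(\alpha(1)\wedge A_1\big),\\
\chi(0)&=\big(0\in I\wedge\beta(0)\big)\vee\big(\alpha(0)\wedge t_0\in I\wedge\beta(1)\big)\vee\big(\alpha(0)\wedge\alpha(1)\wedge A_0\big).
\end{aligned}$$

The events have at most $8^k$ joint outcomes. Each outcome $o$ determines a vector $v_o\in\{0,1\}^n$, which records the $i$ for which $\psi$ holds. The value vector is $\sum_o\Pr(o)\,v_o$.

It therefore lies in a subspace spanned by $\mathbf 1$ and at most $8^k\le n-2$ vectors from $\{0,1\}^n$. There are finitely many such subspaces, and all of them are proper. ∎

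### B.2 Proof of Lemma 4

We may assume $\varepsilon<1$. Let $\lambda_0$ and $\Lambda$ be the least and the greatest rate of the CTMDP. List the values of $w$ as $w_0\le\dots\le w_{n-1}$, allowing repetitions. Let $\rho(u)$ be the least index with $w(u)=w_{\rho(u)}$. Put $m=\lceil\log_2(n+1)\rceil$ and fix an integer $Q\ge3/\varepsilon$. Bits are numbered from the least significant one, starting at 0.

**Step 1: the table.** For $0\le v<Q$, let $Y(v)$ be the number of indices $i$ with $w_i\le v/Q$. Then $Y(v)<2^m$, and

$$Y(v)\le\rho(u)\iff v<Q\,w(u).\tag{3}$$

Put $B=mQ+1$. For $j<m$ and $v<Q$, let $x_{jQ+v}$ be bit $j$ of $Y(v)$. Let $x_{B-1}=1$, and put

$$T=\sum_{i<B}x_i2^i,\qquad N=(T+1)B.$$

Choose $h,\delta>0$ such that

$$2\Lambda Qh\le\varepsilon/3,\qquad\sigma:=4\delta N\le\varepsilon h/3.$$

In particular, $\sigma<h/2$.

**Step 2: sojourn times as letters.** Define

$$\mathit{tick}=\mathsf X^{[h,\,h+4\delta]}\top,\qquad\mathit{dig}=\mathsf X^{[h+\delta,\,h+3\delta]}\top,\qquad\mathit{end}=\mathsf X^{[h+2\delta,\,h+4\delta]}\top.$$

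Call a sojourn time in $[h,h+4\delta]$ a *tick*. The four open quarters of this interval realize the four combinations of truth values of $\mathit{dig}$ and $\mathit{end}$.

For integers $0\le d\le d'\le N$, put

$$\Diamond_{d,d'}\psi=\mathit{tick}\ \mathsf U^{[dh,\ d'h+h/2]}\,\psi,\qquad\Diamond_d=\Diamond_{d,d},\qquad\Box_{d,d'}\psi=\neg\Diamond_{d,d'}\neg\psi.$$

A sequence of $i$ ticks lasts at least $ih$. If $i\le N$, it lasts at most $ih+\sigma$. So its duration lies in $[dh,d'h+h/2]$ exactly when $d\le i\le d'$.

Consequently, $\Diamond_{d,d'}\psi$ holds at a position $p$ if and only if, for some $i$ with $d\le i\le d'$, the times $t_p,\dots,t_{p+i-1}$ are ticks and $\psi$ holds at $p+i$.

**Step 3: the counter.** Let $F=[2h,(Q+2)h]$ and $\mathit{flip}=\neg(\mathit{dig}\leftrightarrow\Diamond_B\,\mathit{dig})$. Let $\mathit{Run}$ be the conjunction of

$$\begin{aligned}
&\text{(a)}\quad\Diamond_N\,\mathsf X^F\top,\\
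&\text{(b)}\quad\Box_{0,B-2}\neg\mathit{end}\ \wedge\ \Diamond_{B-1}\mathit{end}\ \wedge\ \Box_{0,TB-1}(\mathit{end}\leftrightarrow\Diamond_B\,\mathit{end}),\\
&\text{(c)}\quad\Box_{0,B-1}\neg\mathit{dig},\\
&\text{(d)}\quad\mathit{flip}\ \wedge\ \Box_{0,TB-2}\big((\mathsf X\,\mathit{flip})\leftrightarrow(\mathit{end}\vee(\mathit{dig}\wedge\mathit{flip}))\big).
\end{aligned}$$

Number the positions from the point at which $\mathit{Run}$ is evaluated. Clause (a) says that $t_0,\dots,t_{N-1}$ are ticks and $t_N\in F$. Assume (a), and divide the positions $0,\dots,N-1$ into $T+1$ blocks of length $B$. The other clauses inspect $\mathit{dig}$ and $\mathit{end}$ only at these positions.

Clause (b) says that $\mathit{end}$ marks exactly the last position of each block. Read the values of $\mathit{dig}$ in a block as a binary number, least significant bit first. Clause (c) says that the first block is 0.

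Outside the last block, $\mathit{flip}$ says that the current digit differs from the corresponding digit of the next block. Clause (d) says that the first digit of each such block flips, and that a later digit flips exactly when the preceding digit is 1 and flips. This is binary incrementation.

The blocks thus represent $0,1,\dots,T$. Conversely, these blocks with the markers above satisfy (b)–(d). We record three consequences.

- **(R1)** $\mathit{Run}$ is the conjunction of "$t_N\in F$" with a condition on $t_0,\dots,t_{N-1}$ alone.
- **(R2)** $\mathit{Run}$ holds whenever $(t_0,\dots,t_N)$ lies in a certain product of bounded intervals of positive length.
- **(R3)** If $\mathit{Run}$ holds and $i<B$, then $\mathit{dig}$ holds at position $TB+i$ iff $x_i=1$.

**Step 4: reading an entry.** For $j<m$, put $D_j=B-jQ+2$ and

$$\mathit{Bit}_j=\Diamond_{TB+jQ,\ TB+jQ+Q-1}\Big(\mathit{dig}\wedge\big(\top\,\mathsf U^{[D_jh,\ (D_j+1)h]}\,\top\big)\Big).$$

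Say that an occurrence of $\mathit{Run}$ *selects* $v\in\{0,\dots,Q-1\}$ if

$$t_N\in G_v:=\big((v+2)h,\ (v+3)h-\sigma\big)\qquad\text{and}\qquad t_{N+1}>Qh.$$

The intervals $G_v$ are disjoint subsets of $F$. We claim that, if $v$ is selected, then $\mathit{Bit}_j$ holds iff bit $j$ of $Y(v)$ is 1.

Consider a position $i=TB+jQ+v'$ with $0\le v'<Q$, and measure time from there. Note that $N-i=D_j-2-v'$.

- The positions $i,\dots,N$ are reached by time $(D_j-2)h+\sigma<D_jh$.
- Position $N+1$ is reached strictly between the times $(D_j+v-v')h$ and $(D_j+v-v'+1)h$.
- All later positions are reached strictly after time $(D_j+v-v'+Q)h\ge(D_j+1)h$.

So the inner until holds at $i$ exactly when $v'=v$. By (R3), $\mathit{Bit}_j$ holds iff $x_{jQ+v}=1$. This proves the claim.

**Step 5: the formula.** Let $\varphi_j$ define the states $u$ for which bit $j$ of $\rho(u)$ is 1. It is a Boolean combination of the given state formulas. Put

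$$y_j=(\neg\mathit{Run})\ \mathsf U\ (\mathit{Run}\wedge\mathit{Bit}_j),$$

$$\xi_0=\top,\qquad\xi_{j+1}=(\varphi_j\wedge\neg y_j)\vee\big((\varphi_j\vee\neg y_j)\wedge\xi_j\big),\qquad\xi=\xi_m.$$

Let $\kappa$ be the first position at which $\mathit{Run}$ holds. Let $S_v$ be the event that $\kappa<\infty$ and that this occurrence selects $v$. On $S_v$, the formula $y_j$ holds at position 0 iff bit $j$ of $Y(v)$ is 1.

By induction, on a path from $u$ the formula $\xi_j$ then says that $Y(v)\bmod2^j\le\rho(u)\bmod2^j$. By (3),

$$\text{on }S_v,\quad\xi\text{ holds}\iff v<Q\,w(u).\tag{4}$$

**Step 6: its probability.** Fix a scheduler. Conditionally on the earlier sojourn times, each sojourn time is a mixture of exponentials with rates in $[\lambda_0,\Lambda]$. This has three consequences:

1. its density at $t$ is at least $\lambda_0e^{-\Lambda t}$;
2. its densities at any two points of $F$ differ by a factor of at most $e^{\Lambda Qh}$;
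3. it exceeds $Qh$ with probability at least $e^{-\Lambda Qh}$.

By the first fact and (R2), the conditional probability of $\mathit{Run}$ at position $p$, given $t_0,\dots,t_{p-1}$, is bounded below by a positive constant. Applying this at $p=0,N+1,2(N+1),\dots$ shows that $\kappa<\infty$ almost surely.

By (R1), an occurrence of $\mathit{Run}$ before position $p$ depends only on $t_0,\dots,t_{p+N-1}$. Hence

$$\{\kappa=p\}=A_p\cap\{t_{p+N}\in F\},$$

where $A_p$ is determined by $t_0,\dots,t_{p+N-1}$. The intervals $G_v$ and $F$ have lengths $h-\sigma$ and $Qh$. Conditioning first on $t_0,\dots,t_{p+N-1}$ and then also on $t_{p+N}$, the second and third facts give

$$\Pr(\kappa=p,\ S_v)\ \ge\ e^{-2\Lambda Qh}\,\frac{h-\sigma}{Qh}\,\Pr(\kappa=p).$$

Summing over $p$, we obtain $\Pr(S_v)\ge(1-2\varepsilon/3)/Q$.

The events $S_v$ are disjoint, and exactly $\lceil Q\,w(u)\rceil$ indices satisfy $v<Q\,w(u)$. By (4),

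$$\Pr(\xi)\ge w(u)-\tfrac{2\varepsilon}3,\qquad\Pr(\neg\xi)\ge1-w(u)-\tfrac1Q-\tfrac{2\varepsilon}3\ge1-w(u)-\varepsilon.$$

Thus $|\Pr(\xi)-w(u)|\le\varepsilon$.

**Step 7: its width.** Each $\Diamond$ or $\Box$ adds 2 to the width, and expanding $\leftrightarrow$ doubles both sides. So $\mathit{flip}$ has width 8, and the clauses (a)–(d) have widths 3, 16, 3 and 48. Hence $\mathit{Run}$, $\mathit{Bit}_j$ and $y_j$ have widths 70, 4 and 145. Each $y_j$ occurs twice in $\xi$, which therefore has width $290m$.

For Remark 1, note that $\mathit{Run}$ has at most 13 distinct temporal subformulas, and that each $j$ adds three more. ∎

### B.3 Proof of Theorem 4

By Lemmas 2 and 3, completeness of $\mathrm{CSL}^*_k$ on uniform $n$-fans requires $8^k\ge n-1$. This is the lower bound.

Let $k=290\lceil\log_2(n+1)\rceil+2$. Suppose $\mathrm{CSL}^*_k$ is not complete on a CTMDP of degree at most $n$. Take $s,r,\lambda,\mu,w$ from Lemma 1, and $a$ from (2).

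Choose $\varepsilon>0$ such that $\mu\cdot w-\nu\cdot w>2\varepsilon$ for all $r\xrightarrow{\lambda}\nu$. By (2), we can also choose $0<\beta<a$ such that

$$E_{\lambda'}([a,2a])+E_{\lambda'}([0,\beta])<\tfrac14$$

for all rates $\lambda'\ne\lambda$ of the model. Take $\xi$ from Lemma 4, and put

$$\psi=\mathsf X^{[a,2a]}\top\ \vee\ \mathsf X^{[0,\beta]}\xi.$$

This formula has width at most $k$, and its state subformulas belong to $\mathrm{CSL}^*_k$.

If the first transition has a rate other than $\lambda$, the probability of $\psi$ is at most a constant below $1/4$. Suppose the first transition is $(\lambda,\nu)$. Then the probability is at least $1/4$. Lemma 4 applies to whatever the scheduler does after the first jump, so the probability also lies between

$$\tfrac14+E_\lambda([0,\beta])\,(\nu\cdot w-\varepsilon)\qquad\text{and}\qquad\tfrac14+E_\lambda([0,\beta])\,(\nu\cdot w+\varepsilon).$$

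A stationary scheduler that chooses $(\lambda,\mu)$ at $s$ therefore achieves more than $p=\sup_\pi\Pr_{\pi,r}(\psi)$. The formula $\mathcal P_{\le p}(\psi)$ of $\mathrm{CSL}^*_k$ holds at $r$ and fails at $s$. This contradicts $s\sim_{\mathrm{CSL}^*_k}r$. ∎
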